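\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\orb}{\cP_{(P)}^n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}

\title{Universal Compression of Power-Law Languages\\ with Unknown Labels: A Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language known up to a relabeling of its $k$ words can be compressed with redundancy at most $\log k!$, but the obvious code sums over all $k!$ labelings. We show that the order of Zipf's law governs the computational cost of such compression. We consider $r$-gram languages, for fixed $r\ge2$, whose word frequencies follow a power law of order $\alpha$ (with a small shift when $\alpha>1$) and whose $r$-gram probabilities are within constant factors of the product of their word probabilities. For $\alpha\ge1-1/r$, every such language whose words are separated by their contexts has a polynomial-time code with redundancy $O(k\log k)$. For randomly drawn languages we determine the expected redundancy up to $o(k\log k)$, and show that for $\alpha>1-1/r$ polynomial-time codes approach its leading constant. For random languages with $0<\alpha<1-1/r$ there is a polynomial gap. Predictors that make polynomially many statistical queries about $r$-grams need sample size $k^{\kappa-o(1)}$, for an explicit $\kappa>1$, before context helps them, and $O(k^\kappa)$ suffices. Zipf's own order, $\alpha=1$, is the smallest that lies above the threshold for every memory length.
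\end{abstract}

\textbf{Keywords: Zipf, Universal compression, Redundancy, Substitution cipher, Statistical queries}

\section{Introduction}
\subsection{Definitions}
A code for sequences corresponds to a distribution $q$, under which the sequence $y$ costs $\log\frac1{q(y)}$ nats. Its \emph{redundancy} on a source is its expected length minus the source's entropy, and its redundancy on a class $\cP$ is the largest redundancy on any member. The best achievable value is the \emph{expected redundancy}
\[
\bar R(\cP)\ed\min_q\max_{P\in\cP}\sum_yP(y)\log\frac{P(y)}{q(y)}.
\]
The same quantity is the least cumulative \emph{excess log loss} of a sequential predictor, relative to one that knows the source.

This definition ignores computation. We call a code \emph{efficient} if encoding and decoding take time polynomial in the sequence length and the alphabet size, with arithmetic on probabilities counted at unit cost.

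\subsection{Previous results}
Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh~\cite{FJOPS} asked how much Zipf's law helps compression when one does not know which word has which rank. For $n$ independent samples from an unordered power-law envelope of order $\alpha>1$ on $k>n$ words, they found expected redundancy $\Theta(n^{1/\alpha}\log k)$. They also observed that the class of all relabelings of one distribution has redundancy at most $\log k!$. Feder et al.~\cite{FFSU} recently gave the leading constant for relabeled Zipf distributions with $\alpha>1$ on polynomially large alphabets.

Without memory, computation is not the obstacle. Efficient estimators that know nothing about the distribution nearly match an oracle that knows it up to relabeling~\cite{OS15,HNSW}. With memory, knowing the source up to relabeling is worth far more. Unrestricted first-order Markov sources need on the order of $k^2$ samples before their per-symbol redundancy is small~\cite{TJW}, while the bound $\log k!$ continues to hold.

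Using this knowledge amounts to breaking a substitution cipher. Shannon~\cite{Shannon} modeled such ciphers by a random cipher, whose key equivocation falls linearly until it vanishes at the \emph{unicity distance}; see also~\cite{Hellman}. Bounds for memoryless sources on fixed alphabets appear in~\cite{Blom}, and sample bounds for unsupervised translation in~\cite{GGKP}. Maximum-likelihood decipherment with a bigram model is NP-hard in the worst case~\cite{NN}. Practical methods extend a partial key word by word, beginning with frequent words~\cite{NSN}.

The closest mathematical work is on matching correlated random graphs. Wu, Xu and Yu~\cite{WXY} proved an all-or-nothing transition for dense graphs. Du~\cite{Du} characterized partial recovery in sparse graphs by an optimization over vertex sets, and Vassaux~\cite{Vassaux} treats inhomogeneous graphs. Power-law graphs can be matched efficiently by working down from the high-degree vertices~\cite{KL,BFK,CGL,YXL}, while for Erd\H os--R\'enyi graphs at low correlation there is low-degree evidence of hardness~\cite{DDL}. We borrow two ideas from this literature: working down from the frequent words, and grouping wrong permutations by their fixed points. Computational barriers to sequence prediction were studied for hidden Markov models in~\cite{SKLV}.

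\subsection{Language model}
We keep the premise of~\cite{FJOPS}, that the source is known but its labels are not, and give the source memory. The coder holds a table of $r$-gram probabilities whose word frequencies obey a power law, and sees a text in which the words have been renamed. We ask how much the unknown names cost, and whether an efficient coder must pay more.

Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:results} describes the results. Section~\ref{sec:sep} gives an efficient code for all separated languages. Section~\ref{sec:random} determines the redundancy of random languages, Section~\ref{sec:above} approaches it efficiently above the threshold, and Section~\ref{sec:below} proves the gap below the threshold.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, and $[s]=\{1,\dots,s\}$. We fix $r\ge2$, $m=r-1$ and $\alpha>0$, and let $k\to\infty$. The letter $C$ denotes a positive constant that may change between occurrences and may depend on any fixed parameter, but not on $k$ or $n$. We write $\asymp$ for equality up to such constants, and $\|\cdot\|$ for the Euclidean or operator norm.

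The word probabilities are
\[
p_i\propto(i+i_0)^{-\alpha},\qquad i\in[k],
\]
where $i_0=0$ for $\alpha\le1$ and $i_0=\lceil\log^2k\rceil$ for $\alpha>1$. This shift, of Zipf--Mandelbrot type, prevents a few words from carrying a constant share of the text. Let $F_s=p_1+\dots+p_s$. For a tuple $w$, let $p(w)=\prod_ap_{w_a}$, and write $w\subset S$ if all its words lie in $S$. We write an $r$-gram as $w=cx$, with context $c\in[k]^m$ and last word $x$.

Define
\[
\theta\ed\begin{cases}r(1-\alpha)&\alpha\le1,\\ 1-\alpha&\alpha\ge1,\end{cases}
\qquad\qquad
\kappa\ed\begin{cases}1&\theta\le1,\\ 1+\dfrac{2(\theta-1)}{1+\theta+\alpha}&\theta\ge1.\end{cases}
\]
Thus $\theta<1$ exactly when $\alpha>1-1/r$. Our algorithms identify the first $s_0=\lceil k^\beta\rceil$ words by frequency alone, where
\[
\beta=\frac{\min(\alpha,1)}{4+2\alpha}\quad\text{if }\theta<1,
\qquad
\beta=\frac{m(1-\alpha)}{2+m(1-\alpha)}\quad\text{if }\theta\ge1.
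\]

The following estimates come from comparing sums with integrals. We have $k^{-\alpha-1}\le p_k\le1/k$, and for $s_0\le s\le k$,
\begin{equation}\label{eq:zipf}
p_s\asymp p_k(k/s)^\alpha,\qquad p_sF_s^m\asymp p_k(s/k)^{\theta-1},\qquad \sum_{i\le s}p_i^2\le\frac{CF_s^2}{\log^2k}.
\end{equation}
Let
\[
\mu_s\ed\min\Big\{\frac{p_{s_0}}{s_0^2},\ \min_{s_0\le i\le s}p_iF_i^m\Big\}.
\]
If $\theta\ge1$, both terms are of order $k^{-\kappa}$. If $\theta<1$, the first is at least $k^{-1+1/C}$ and the second is of order $p_k(s/k)^{\theta-1}$, so $\mu_k\asymp p_k$.

Finally, for fixed $\delta>0$, uniformly over $z\in[\delta,1]$ and $s=\lfloor zk\rfloor$,
\begin{equation}\label{eq:limits}
\frac{p_s}{p_k}\to z^{-\alpha},\qquad F_s^m\to z^{\theta-1+\alpha},\qquad\frac{1-F_s^r}{rkp_k}\to\frac{1-z^\theta}{\theta}.
\end{equation}
At $\theta=0$, the last expression means $\log(1/z)$.

\subsection{Problem statement}
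A \emph{language} is a distribution $P$ on $[k]^r$ whose first $m$ and last $m$ coordinates have the same law, and whose single-word marginal is $p$. It defines a stationary Markov text $X=(X_{1-m},\dots,X_n)$ with $n$ \emph{windows} $w_t=c_tX_t=(X_{t-m},\dots,X_t)$. For a permutation $\pi$ of $[k]$, called the \emph{key}, we observe the \emph{symbols} $Y_t=\pi(X_t)$, whose windows have law $P_\pi$. The class $\orb$ contains the laws of $Y$ for all keys. The coder knows $P$ but not $\pi$. We write $Pg=\sum_wP(w)g(w)$.

Let $W(w)=P(w)/p(w)$. The language is \emph{$\Lambda$-bounded} if $1/\Lambda\le W\le\Lambda$, which implies $\Lambda^{-2}\le P(x|c)/p_x\le\Lambda^2$. It is \emph{$\epsilon$-separated} if for all $s_0<i<j\le k$,
\begin{equation}\label{eq:sep}
\sum_{c\subset[i-1]}|P(ci)-P(cj)|\ge\epsilon\,p_iF_{i-1}^m.
\end{equation}
That is, each word differs from every rarer word in how it follows the more frequent ones. The constants $\Lambda$ and $\epsilon$ are always fixed.

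\textbf{Random languages}: Let $\xi_w$, $w\in[k]^r$, be independent copies of a fixed nonconstant random variable $\xi_0$ with mean zero and $|\xi_0|\le b<1$. Let $E_a$ average a table over coordinate $a$ according to $p$, and set
\[
\Pi=\prod_{a=1}^r(I-E_a),\qquad\zeta=\Pi\xi,\qquad P(w)=p(w)(1+\zeta_w).
\]
The centering makes the law of any $m$ consecutive words exactly $p^{\otimes m}$, so $P(x|c)=p_xW(cx)$. With probability $1-o(1)$, this $P$ is a bounded language (Lemma~\ref{lem:typ}), and the information that a context carries about the next word tends to
\[
J\ed\EE\big[(1+\xi_0)\log(1+\xi_0)\big]>0.
\]

\textbf{Statistical queries}: An \emph{oracle of sample size $n$} receives a query $h:[k]^r\to[0,1]$ and may return any number within $1/n+\sqrt{P_\pi h/n}$ of $P_\pi h$. Up to constants, this is the VSTAT oracle of~\cite{FGRVX}, a refinement of~\cite{Kearns}. It models algorithms that use the text only through averages over its $r$-grams, and only to the accuracy of sampling error.

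\section{Results}
\label{sec:results}
We first show that every bounded, separated language has an efficient code whose redundancy, at every length $n$, is
\[
O(k^\kappa\log k)
\]
(Theorem~\ref{thm:sep}). For $\alpha\ge1-1/r$ this is $O(k\log k)$, the order that $\bar R(\orb)$ itself reaches for large $n$. Every bounded language becomes separated, with high probability, after a random perturbation of any small fixed size (Lemma~\ref{lem:smooth}).

We then find the redundancy of a random language. If $rJnp_k/\log k\to u\in(0,\infty)$, then in probability
\[
\frac{\bar R(\orb)}{k\log k}\to\Phi(u)\ed\inf_{0<z\le1}\Big\{z+u\,\frac{1-z^\theta}\theta\Big\}
\]
(Theorem~\ref{thm:exact}). Explicitly,
\[
\Phi(u)=\begin{cases}\min(u/\theta,1)&\theta\ge1,\\[2pt]
\big(u-(1-\theta)u^{1/(1-\theta)}\big)/\theta&\theta<1,\ u\le1,\\[2pt]
1&\theta<1,\ u\ge1.\end{cases}
\]
At Zipf's order $\alpha=1$ we have $u\sim rJn/(k\log^2k)$, and the middle line becomes $u(1-\log u)$.

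\textbf{Interpretation}: The formula is the limit of $\min_s\{s\log k+nJ(1-F_s^r)\}$. The encoder names the $s$ most frequent words at $\log k$ nats each, and loses $J$ nats on every window containing some other word. By symmetry, $\log k!-\bar R(\orb)$ is the equivocation of a uniform key. So the equivocation follows Shannon's straight line, with slope $J$, exactly when $\alpha\le1-1/r$.

The same threshold governs computation. For random languages with $\alpha>1-1/r$, and any fixed $u$ and $\gamma>0$, an efficient code has redundancy at most
\[
(1+\gamma)\bar R(\orb)
\]
(Theorem~\ref{thm:eff}).

For random languages with $0<\alpha<1-1/r$, polynomially many queries to an oracle of sample size $Ck^\kappa$ recover the key. With sample size $k^{\kappa-\gamma}$, they leave an excess log loss of
\[
J-o(1)\ \text{ per word},
\]
which is the loss from ignoring context altogether (Theorem~\ref{thm:sq}). A sequential predictor that obtains each prediction in this way therefore accumulates excess loss $\Omega(k^{\kappa-\gamma})$, although $\bar R(\orb)\le k\log k$. For bigrams, the threshold is $\alpha=1/2$, and below it $\kappa=5(1-\alpha)/(3-\alpha)$.

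\textbf{Interpretation}: Once $s$ words are known, the next word appears in about $np_k(s/k)^{\theta-1}$ windows whose other words are all known. It takes about $\log k$ such windows to identify it. If $\theta<1$, this count decreases with $s$, and word-by-word decipherment stops only when the next label is no longer worth its cost. If $\theta>1$, the count increases with $s$. The bottleneck is then at the start, where frequencies cease to identify words.

The computational lower bound is unconditional, but it concerns statistical queries about $r$-grams and not all polynomial-time algorithms. At $\alpha=1-1/r$ we obtain the optimal order $k\log k$ efficiently, but not the constant. Boundedness excludes languages with forbidden $r$-grams.

\section{Efficient compression of separated languages}
\label{sec:sep}
\subsection{Concentration}
For a function $g$ of a window, or of its context, let $\Sigma(g)=\sum_{t=1}^ng(w_t)$.

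\begin{Lemma}\label{lem:conc}
Let $P$ be $\Lambda$-bounded and $|g|\le C$.
\begin{enumerate}
\item[(a)] $\Pr\big(|\Sigma(g)-nPg|\ge t\big)\le2\exp\big(-t^2/(C(nPg^2+t))\big)$.
\item[(b)] If $g\ge0$ and $\lambda>0$, then $\EE e^{\lambda\Sigma(g)}\le\exp\big(C_\lambda n\sum_wp(w)g(w)\big)$.
\item[(c)] For a positive function $f$, let $\chi_f(c)=\sum_xP(x|c)(f(cx)-1)$. There is a random variable $Z_f>0$ with mean one such that $\Sigma(\log f)\le\log Z_f+\Sigma(\chi_f)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Given the text up to time $t$, the law of $w_{t+r}$ is within a factor $\Lambda^{2r}$ of $p^{\otimes r}$. Hence the chain of windows has bounded mixing time $T$. For a stationary finite chain and a function with variance $v$ and $|g-Pg|\le a$, the tail in (a) is at most
\[
2\exp\Big(-\frac{t^2}{2T\,(8(n+2T)v+20at)}\Big)
\]
by \cite[Proposition 3.4 and Section 3.2]{Paulin}. This gives (a).

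For (b), apply H\"older's inequality to the $r$ residue classes of $t$. Within a class, each factor $e^{r\lambda g(w_t)}$ has conditional mean at most $1+C_\lambda\sum_wp(w)g(w)$.

For (c), take the martingale $Z_f=\prod_tf(w_t)/(1+\chi_f(c_t))$ and use $\log(1+\chi)\le\chi$.
\end{proof}

\subsection{Recovering the key}
The following algorithm builds a key $\tau$.
\begin{enumerate}
\item Assign the $s_0$ most frequent symbols, in order, to the words $1,\dots,s_0$.
\item For $i=s_0+1,\dots,k$, and each $j>i$, put
\[
g_{ij}(c)=\II\{c\subset[i-1]\}\operatorname{sgn}(P(ci)-P(cj)),\qquad a_{ij}=\sum_cP(ci)g_{ij}(c).
\]
For each unused symbol $y$, let $T_{ij}(y)$ be the average over windows of $g_{ij}(c_t)\II\{Y_t=y\}$, where contexts are read through the labels already assigned. Let $\tau(i)$ be a symbol minimizing $\max_{j>i}|T_{ij}(y)-a_{ij}|$.
\end{enumerate}
The second step is a minimum-distance test in the manner of~\cite{DL}.

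\begin{Lemma}\label{lem:key}
Let $P$ be bounded and separated, and $s_0\le s\le k$. Then $\tau$ agrees with $\pi$ on $[s]$, except with probability at most $Ck^3e^{-n\mu_s/C}$. If the averages come from an oracle of sample size $n\ge C/\mu_k$, then $\tau=\pi$.
\end{Lemma}
\begin{proof}
Our arguments allow ties to be broken arbitrarily, so we may take $\pi$ to be the identity.

The gaps $p_i-p_{i+1}\asymp p_i/(i+i_0)$ decrease with $i$. Hence Step 1 succeeds if every word $i$ has its frequency estimated within a third of the gap at $\min(i,s_0)$. By Lemma~\ref{lem:conc}(a), each estimate fails with probability at most $2\exp(-np_{s_0}/(Cs_0^2))$.

Now consider the statistics $T_{ij}(y)$, $y\ge i$, computed with correct labels on $[i-1]$. Each averages a function bounded by one and supported on a set of probability at most $\Lambda p_iF_{i-1}^m$. It is therefore within $\epsilon p_iF_{i-1}^m/3$ of its mean, except with probability $2\exp(-np_iF_i^m/C)$. The mean of $T_{ij}(i)$ is $a_{ij}$, while by \eqref{eq:sep} the mean of $T_{ij}(j)$ is at most $a_{ij}-\epsilon p_iF_{i-1}^m$. When all the estimates are accurate, the minimizer is $y=i$. Induction and a union bound prove the first claim.

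Each statistic is a difference of two queries, and an oracle of sample size $C/\mu_k$ supplies all the accuracies just used.
\end{proof}

\subsection{Coding with a partial key}
For $0\le s\le k$, define
\[
Q_s(x|c)=\begin{cases}P(x|c)&c\subset[s],\ x\le s,\\[2pt]
\dfrac{p_x}{1-F_s}\sum_{x'>s}P(x'|c)&c\subset[s],\ x>s,\\[6pt]
p_x&c\not\subset[s],\end{cases}
\qquad
D_s=\sum_{c,x}P(cx)\log\frac{P(x|c)}{Q_s(x|c)}.
\]
The ratio $Q_s(x|c)/p_x$ lies in $[\Lambda^{-2},\Lambda^2]$, and $Q_s$ agrees with $P$ on windows inside $[s]$. Hence
\begin{equation}\label{eq:Ds}
D_s\le C(1-F_s).
\end{equation}

Given an injection $\tau:[s]\to[k]$, we encode a text as follows.
\begin{enumerate}
\item Send $s$, $\tau$ and the first $m$ symbols.
\item Translate the remaining symbols by $\tau^{-1}$, and mask the $N$ positions whose symbols are outside the image of $\tau$. Send the masked text by arithmetic coding under $Q_s$, with all words above $s$ merged into one. This is possible because $Q_s$ sees the context only through its masked form.
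\item Send the symbol counts at the masked positions, and then the index of that subsequence among all sequences with these counts.
\end{enumerate}

\begin{Lemma}\label{lem:code}
Let $\bar\tau$ be any permutation extending $\tau$, and let $c'_tx'_t$ be the windows of $\bar\tau^{-1}(Y)$. This code is efficient and has length at most
\[
s\log k+\log\binom{N+k}{k}+\sum_{t=1}^n\log\frac1{Q_s(x'_t|c'_t)}+C\log k.
\]
In particular, the length is always at most $C(n+k)\log k$. With $\bar\tau=\pi$, the expected value of the displayed bound exceeds the entropy by at most
\begin{equation}\label{eq:red}
s\log k+k\log\Big(e+\frac{en(1-F_s)}k\Big)+nD_s+C\log k.
\end{equation}
\end{Lemma}
\begin{proof}
There are at most $\binom{N+k}k$ count vectors. Sequences with the same counts are equally likely under any i.i.d.\ law. Their number is therefore at most the reciprocal of $\prod p_{x'_t}/(1-F_s)$, taken over the masked positions. Combining this with the cost of the masked text gives the sum involving $Q_s$. For \eqref{eq:red}, use $\binom{N+k}k\le(e+eN/k)^k$, $\EE N=n(1-F_s)$, and Jensen's inequality.
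\end{proof}

\begin{Theorem}\label{thm:sep}
For every $\Lambda$-bounded, $\epsilon$-separated language there is an efficient code whose redundancy on $\orb$ is $O(k^\kappa\log k)$, uniformly in $n$. For a suitable constant $C_0$ and $n\ge C_0\log k/\mu_k$, both its redundancy and $\bar R(\orb)$ are $(1+o(1))k\log k$.
\end{Theorem}
\begin{proof}
The encoder computes $\tau$ as in Lemma~\ref{lem:key}, and uses the $s$ for which $\tau|_{[s]}$ gives the shortest codeword. Suppose that $s=0$, or that $s\ge s_0$ and $n\mu_s\ge C\log k$ with $C$ large. Since $1/\mu_s$ is polynomially bounded, errors in $\tau|_{[s]}$ add $o(1)$ to the expected length. By \eqref{eq:Ds} and \eqref{eq:red}, the redundancy is then at most
\[
s\log k+Ck+Cn(1-F_s).
\]

If $n\ge C_0\log k/\mu_k$, take $s=k$. The matching lower bound follows from Lemma~\ref{lem:key} and Fano's inequality.

For smaller $n$, if $\alpha<1$ or $n\le k$, then $n=O(k^\kappa\log k)$ and we take $s=0$. In the remaining case, $\alpha\ge1$ and $n>k$, take the largest $s$ with $np_s\ge C_0\log k$. Then $s\ge s_0$, and $n\mu_s$ is a large multiple of $\log k$ when $C_0$ is large. Also $n(1-F_s)\le C_0k\log k$, since each word above $s$ contributes less than $C_0\log k$.
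\end{proof}

\section{Expected redundancy of random languages}
\label{sec:random}
\subsection{Typical tables}
Let $\eta=(\log k)^{-1/4}$ and $\phi(t)=(1+t)\log(1+t)$. A \emph{line} is a family $w(x)$, $x\in[k]$, of $r$-grams in which one coordinate equals $x$ and the others are fixed. Two lines are \emph{parallel} if they have the same free coordinate.

\begin{Lemma}\label{lem:typ}
With probability $1-o(1)$ we have $\max_w|\zeta_w-\xi_w|\le\eta$, and for all $s\le k$ and all distinct parallel lines $w(\cdot),w'(\cdot)$, the sums
\[
\sum_{x\le s}p_x\zeta_{w(x)},\qquad\sum_{x\le s}p_x\big(\phi(\zeta_{w(x)})-J\big),\qquad\sum_{x\le s}p_x\zeta_{w(x)}\zeta_{w'(x)}
\]
are $O(\eta)$.
\end{Lemma}
\begin{proof}
The difference $\zeta_w-\xi_w$ is a signed sum of $2^r-1$ averages of $\xi$, each over at least one coordinate. These averages, and the three sums with $\xi$ in place of $\zeta$, are weighted sums of independent bounded centered variables. Their squared weights total at most $\|p\|^2\le C/\log^2k$. By Hoeffding's inequality, each exceeds $\eta$ in absolute value with probability at most $2\exp(-\log^{3/2}k/C)$, and there are polynomially many of them. Replacing $\xi$ by $\zeta$ changes the three sums by $O(\eta)$.
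\end{proof}

We call such a table \emph{typical}.

\begin{Lemma}\label{lem:smooth}
Let $P_0$ be any $\Lambda$-bounded language and suppose $b<1/\Lambda$. With probability $1-o(1)$, $P(w)=P_0(w)+p(w)\zeta_w$ is a bounded, separated language. In particular, this holds for the random language, where $P_0=p^{\otimes r}$.
\end{Lemma}
\begin{proof}
The perturbation does not change the marginals, and boundedness follows from Lemma~\ref{lem:typ}. For $i<j$,
\[
|P(ci)-P(cj)|\ge p_i\,p(c)\Big(\big|a_c+\xi_{ci}-\tfrac{p_j}{p_i}\xi_{cj}\big|-2\eta\Big),
\]
where the $a_c$ are bounded and not random. The absolute values are independent over $c$, and each has mean at least $\inf_a\EE|\xi_0-a|>0$. By \eqref{eq:zipf} and Hoeffding's inequality, \eqref{eq:sep} holds with $\epsilon$ a quarter of this infimum, except with probability $\exp(-\log^2k/C)$ for each pair.
\end{proof}

In the rest of this section and in the next, $P$ is the random language and
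\begin{equation}\label{eq:scale}
\frac{rJnp_k}{\log k}\to u\in(0,\infty).
\end{equation}
Thus $np_k\asymp\log k$. For fixed $\delta>0$, all words of rank above $\delta k$ have probability of order $p_k$.

\subsection{Upper bound}
\begin{Lemma}\label{lem:upper}
Let the table be typical, fix $z\in(0,1]$, and let $s=\lfloor zk\rfloor$. Then \eqref{eq:red} is at most
\[
\Big(z+u\frac{1-z^\theta}\theta+o(1)\Big)k\log k.
\]
\end{Lemma}
\begin{proof}
The definition of $Q_s$ and the inequality $a\log(a'/a)\le a'-a$ give
\[
D_s\le\sum_{w\not\subset[s]}p(w)\phi(\zeta_w)-\sum_{c\subset[s],\,x>s}p(cx)\zeta_{cx}.
\]
Split the first sum according to the first coordinate exceeding $s$. Every other coordinate then ranges over $[s]$ or $[k]$, and there is at least one such coordinate because $r\ge2$. Summing along it and applying Lemma~\ref{lem:typ} gives $J(1-F_s^r)+O(\eta(1-F_s))$. The second sum is $O(\eta(1-F_s))$ in the same way.

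Since $n(1-F_s)=O(k\log k)$, the second term of \eqref{eq:red} is $O(k\log\log k)$. Now apply \eqref{eq:limits}.
\end{proof}

An encoder with unlimited time can try every $s$ and $\tau$. Hence $\bar R(\orb)\le(\Phi(u)+o(1))k\log k$.

\subsection{Lower bound}
Fix $\delta>0$, let $s_1=\lfloor\delta k\rfloor$, and let $G$ be the group of permutations fixing every word in $[s_1]$. For $\sigma\in G$, define
\[
A_\sigma=\{w:\sigma w\ne w\},\qquad f_\sigma(w)=\begin{cases}W(\sigma w)&w\in A_\sigma,\\1&\text{otherwise},\end{cases}
\qquad\chi_\sigma=\chi_{f_\sigma}.
\]
Every $r$-gram in $A_\sigma$ contains a word above $s_1$. Writing $p(A)=\sum_{w\in A}p(w)$, we get
\begin{equation}\label{eq:A}
p(A_\sigma)\le Ckp_k,\qquad\sum_{w\in A_\sigma}p(w)^2\le\frac{Ckp_k^2}{\log^2k}.
\end{equation}

\begin{Lemma}\label{lem:rigid}
With probability $1-o(1)$, for all $\sigma\in G$,
\[
\Big|\sum_{w\in A_\sigma}p(w)\big(\phi(\zeta_w)-J\big)\Big|\le C\eta kp_k,
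\qquad
\sum_cp(c)|\chi_\sigma(c)|\le C\eta kp_k.
\]
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:typ} and \eqref{eq:A}, we may replace $\zeta$ by $\xi$ in both sums. The sum in the first bound then has mean zero.

In the second, $\chi_\sigma(c)$ becomes the sum of $p_x(1+\xi_{cx})\xi_{\sigma(cx)}$ over $x$ with $cx\in A_\sigma$. These terms are centered. Two different terms are uncorrelated unless $\sigma$ exchanges their $r$-grams, so each is correlated with at most one other. Hence $\EE|\chi_\sigma(c)|\le C\|p\|$ if $\sigma c\ne c$, and $\EE|\chi_\sigma(c)|\le C\sqrt k\,p_k$ if $\sigma c=c$. The second sum therefore has mean at most $Ckp_k/\log k$.

Both sums depend only on $\xi_w$ for $w\in A_\sigma$, a set preserved by $\sigma$. Changing $\xi_w$ changes either sum by at most $C(p(w)+p(\sigma^{-1}w))$. By \eqref{eq:A} and McDiarmid's inequality, a deviation of $\eta kp_k$ has probability at most $2\exp(-k\log^{3/2}k/C)$. Take a union bound over at most $k!$ permutations.
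\end{proof}

\begin{Lemma}\label{lem:lower}
With probability $1-o(1)$,
\[
\bar R(\orb)\ge\min_{s\ge s_1}\big\{s\log k+nJ(1-F_s^r)\big\}-(\delta+o(1))k\log k.
\]
\end{Lemma}
\begin{proof}
Fix a table satisfying Lemmas~\ref{lem:typ} and~\ref{lem:rigid}, and let $\pi$ be uniform on $G$. Then
\[
\bar R(\orb)\ge I(\pi;Y)=\log(k-s_1)!-H(\pi|Y).
\]
Let $\Psi(X)=\prod_tW(w_t)$. Entropy is at most cross-entropy, so guessing $\pi'\in G$ with probability proportional to $\Psi(\pi'^{-1}Y)$ gives
\[
H(\pi|Y)\le\EE\log\sum_{\sigma\in G}\frac{\Psi(\sigma X)}{\Psi(X)}.
\]
Windows outside $A_\sigma$ cancel in the ratio. By Lemma~\ref{lem:conc}(c),
\[
\log\frac{\Psi(\sigma X)}{\Psi(X)}=\Sigma(\log f_\sigma)-\Sigma(\II_{A_\sigma}\log W)\le\log Z_{f_\sigma}-nJp(A_\sigma)+\Gamma_1+\Gamma_2,
\]
where
\[
\Gamma_1=\max_\sigma\Sigma(|\chi_\sigma|),\qquad\Gamma_2=\max_\sigma\big|\Sigma(\II_{A_\sigma}\log W)-nJp(A_\sigma)\big|.
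\]

For every fixed $\lambda>0$, Lemmas~\ref{lem:conc}(b) and~\ref{lem:rigid} give
\[
\EE\Gamma_1\le\frac1\lambda\log\sum_\sigma\EE e^{\lambda\Sigma(|\chi_\sigma|)}\le\frac{k\log k+C_\lambda\eta\,k\log k}{\lambda}.
\]
Since $\lambda$ is arbitrary, $\EE\Gamma_1=o(k\log k)$.

There are at most $2^k$ different sets $A_\sigma$. For each, $\Sigma(\II_{A_\sigma}\log W)$ has mean $nJp(A_\sigma)+O(\eta k\log k)$, by Lemma~\ref{lem:rigid}. Its variance term in Lemma~\ref{lem:conc}(a) is $O(k\log k)$, by \eqref{eq:A}. A union bound gives $\EE\Gamma_2=O(\eta k\log k+k\sqrt{\log k})$.

Jensen's inequality and $\EE Z_{f_\sigma}=1$ now yield
\[
H(\pi|Y)\le\log\sum_{\sigma\in G}e^{-nJp(A_\sigma)}+o(k\log k).
\]
At most $k^{k-s}$ permutations have exactly $s$ fixed points, and each has $p(A_\sigma)\ge1-F_s^r$. Bound the sum by $k$ times its largest group of terms, and use $\log(k-s_1)!=(1-\delta+o(1))k\log k$.
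\end{proof}

Combining Lemmas~\ref{lem:upper} and~\ref{lem:lower} with \eqref{eq:limits}, and letting $\delta\to0$, proves the following.

\begin{Theorem}\label{thm:exact}
For a random language with any $\alpha>0$, under \eqref{eq:scale},
\[
\frac{\bar R(\orb)}{k\log k}\to\Phi(u)\quad\text{in probability}.
\]
\end{Theorem}

The redundancy is nondecreasing in $n$ and at most $\log k!$. The limit is therefore $0$ when the ratio in \eqref{eq:scale} tends to zero, and $1$ when it tends to infinity.

\section{Efficient compression above the threshold}
\label{sec:above}
Lemma~\ref{lem:key} uses a large multiple of $\log k$ windows for each word. To reach the optimal constant we use all $r$ positions of a window, and tolerate a vanishing fraction of wrong labels.

For $i,j>s$, let $\Omega_s(j)$ be the set of $r$-grams in which $j$ occurs once and all other words lie in $[s]$. Let $w^{j\to i}$ be $w$ with $j$ replaced by $i$, and define the score
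\[
S_s(j,i)=\sum_{t:\,w_t\in\Omega_s(j)}\log W(w_t^{j\to i}).
\]

\begin{Lemma}\label{lem:score}
Let the table be typical, fix $\delta,\gamma>0$, and let $s\ge\lfloor\delta k\rfloor$. For each $j>s$, with probability at least $1-Ck^{-1/C}$,
\[
S_s(j,j)\ge rJnp_jF_s^m-\gamma\log k,
\qquad
\max_{i>s,\ i\ne j}S_s(j,i)\le(1+\gamma)\log k.
\]
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:typ}, $\EE S_s(j,j)=np_j(rJF_s^m+O(\eta))$. Since $np_j\asymp\log k$, Lemma~\ref{lem:conc}(a) gives the first bound.

For $i\ne j$, let $f(w)=W(w^{j\to i})$ on $\Omega_s(j)$ and $f=1$ elsewhere, so that $S_s(j,i)=\Sigma(\log f)$. There are two kinds of contexts on which $\chi_f$ can be nonzero.

If $c$ contains $j$ once and its other words lie in $[s]$, then by Lemma~\ref{lem:typ},
\[
\chi_f(c)=\sum_{x\le s}p_x(1+\zeta_{cx})\zeta_{c^{j\to i}x}=O(\eta).
\]
Except with probability $k^{-2}$, the word $j$ occurs at most $C\log k$ times. These contexts then contribute $O(\eta\log k)$ to $\Sigma(\chi_f)$.

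If $c\subset[s]$, then $\chi_f(c)=p_j(1+\zeta_{cj})\zeta_{ci}$. The function $\II\{c\subset[s]\}(1+\zeta_{cj})\zeta_{ci}$ has mean $O(\eta)$, by Lemma~\ref{lem:typ} applied along the first coordinate. Its sum over the text is $O(\eta n)$, except with probability $2e^{-n\eta^2/C}$. As $n\ge k$, this holds for all $i$ with probability $1-O(1/k)$. These contexts also contribute $O(\eta\log k)$.

By Lemma~\ref{lem:conc}(c), we thus have $S_s(j,i)\le\log Z_f+O(\eta\log k)$ for all $i$. Markov's inequality gives $\Pr(Z_f\ge k^{1+\gamma/2})\le k^{-1-\gamma/2}$, and a union bound over $i$ completes the proof.
\end{proof}

\begin{Theorem}\label{thm:eff}
Let $\alpha>1-1/r$, assume \eqref{eq:scale}, and fix $\gamma'>0$. There is an efficient code which, with probability $1-o(1)$ over the random language, has redundancy at most $(1+\gamma')\bar R(\orb)$.
\end{Theorem}
\begin{proof}
Since $\theta<1$, the infimum defining $\Phi(u)$ is attained at $z^*=\min(1,u^{1/(1-\theta)})$. Fix $z<z^*$. By Theorem~\ref{thm:exact} and continuity in $z$, it suffices to attain the bound of Lemma~\ref{lem:upper} at $z$. Assume that the table is typical and the language separated.

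\textbf{The algorithm}: Choose $\delta<z$ small, and let $s_1=\lfloor\delta k\rfloor$. Then $n\mu_{s_1}$ is as large a multiple of $\log k$ as we wish. We label $[s_1]$ using Lemma~\ref{lem:key}.

Since $uy^{\theta-1}>1$ for $y\in[\delta,z]$, there are $\gamma>0$ and a fixed grid $\delta=z_1<\dots<z_L=z$ with
\[
u\,z_{l+1}^{-\alpha}z_l^{\theta-1+\alpha}\ge1+5\gamma\qquad\text{for all }l<L.
\]
Let $s_l=\lfloor z_lk\rfloor$. In round $l$, we extend the key $\tau$ from $[s_l]$ to $[s_{l+1}]$. For every unused symbol and every word in $(s_l,s_{l+1}]$, compute the score with the current $\tau$ in place of the true labels. Each symbol nominates its highest-scoring word, provided that the score exceeds $(1+2\gamma)\log k$. A word with exactly one nomination receives that symbol. The remaining words receive distinct unused symbols arbitrarily. After the last round, encode as in Lemma~\ref{lem:code}.

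\textbf{Errors in the key}: Take $\pi$ to be the identity. Let $\cE$ be the event that $[s_1]$ is labeled correctly and every other word occurs at most $C\log k$ times. For small $\delta$ and large $C$, it fails with probability at most $k^{-\alpha-3}$. Its complement therefore adds $o(1)$ to the expected length.

Work on $\cE$. Let $M_l$ be the set of mislabeled words in $[s_l]$, and call the elements of $M_l\cup\tau(M_l)$ \emph{suspects}. All suspects lie above $s_1$, so they occur in at most $C|M_l|\log k$ windows. Call a symbol \emph{spoiled} if it is a suspect, shares more than $\eta\log k$ windows with suspects, or is one of the $b_l$ words violating Lemma~\ref{lem:score} for $s=s_l$. There are at most $C|M_l|/\eta+b_l$ spoiled symbols.

Windows without suspects are read correctly. So the computed scores of an unspoiled, unused symbol $j$ differ from $S_{s_l}(j,\cdot)$ by $O(\eta\log k)$. By \eqref{eq:limits} and the choice of grid, $j$ nominates itself if $j\le s_{l+1}$, and nominates nothing otherwise. A new word can therefore be mislabeled only if it is spoiled or is nominated by a spoiled symbol. This gives
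\[
|M_{l+1}|\le C|M_l|/\eta+2b_l.
\]
We have $M_1=\emptyset$ and $\EE b_l\le Ck^{1-1/C}$. As $L$ is fixed, $\EE[|M_L|\II_\cE]=o(k)$.

\textbf{Code length}: Extend the final $\tau$ to a permutation $\bar\tau$ that moves only suspects. All suspects have probability of order $p_k$, and $Q_s(x|c)\asymp p_x$. Using $\bar\tau$ in place of the identity thus changes the sum in Lemma~\ref{lem:code} by $O(|M_L|\log k)$, whose expectation on $\cE$ is $o(k\log k)$. On $\cE$ we also have $N\le Ck\log k$, so the counts cost $O(k\log\log k)$. The bound of Lemma~\ref{lem:upper} follows.
\end{proof}

\section{Prediction below the threshold}
\label{sec:below}
Throughout this section $0<\alpha<1-1/r$. A statistical-query algorithm knows $P$, may be randomized, and has unlimited computation. It makes adaptive queries and outputs a predictor $q(x|c)$, whose excess log loss is
\[
\sum_{c,x}P_\pi(cx)\log\frac{P_\pi(x|c)}{q(x|c)}.
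\]
Lemma~\ref{lem:key} gives the upper bound. For the lower bound, we construct a family of keys on which any fixed query is nearly constant.

\subsection{A family of keys}
Put $s=s_0$ and $\mu=p_s/s^2$. Recall that $\mu\asymp p_sF_s^m\asymp k^{-\kappa}$, and note that $F_s\asymp sp_s$.

Split $(s,k]$ into consecutive \emph{blocks} $B$ with $|B|\asymp(i/s)^{1-\alpha}$ for $i\in B$. For example, start a block of length $\lceil(i/s)^{1-\alpha}\rceil$ at each first unused $i$, and merge any final remainder into the preceding block. Let $\sigma$ fix $[s]$ and permute each block uniformly and independently. Write $\bar P=\EE_\sigma P_\sigma$, and let $\bar p$ be $p$ averaged within blocks.

Within a block, $p$ varies by a factor $1+O(1/s)$. We also have
\begin{equation}\label{eq:blocks}
\sum_B\max_{i\in B}p_i\le CF_s\log k,\qquad p(B)\|p\|^2\le Cp_s.
\end{equation}
The first bound holds because $p_i/|B|\asymp sp_s/i$ for $i\in B$. For the second, if $\alpha\ge1/2$ then $p(B)\asymp p_s(i/s)^{1-2\alpha}\le p_s$. If $\alpha<1/2$, then $\|p\|^2\le C/k$ and $p(B)\le kp_s$.

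For a query $h$, write $P_\sigma h=U(\sigma)+V(\sigma)$, where
\[
U(\sigma)=\sum_wh(\sigma w)p(w),\qquad V(\sigma)=\sum_wh(\sigma w)p(w)\zeta_w.
\]
Let $\nu=\sum_w\bar p(w)h(w)^2$. Let $\nu_x$ and $\nu_B$ be the parts of this sum over $r$-grams containing $x$, or meeting $B$. Then $\sum_x\nu_x\le r\nu$ and $\sum_B\nu_B\le r\nu$. Fix a power of two $d\ge2$. All $L^d$ norms below are over $\sigma$.

\subsection{Word frequencies}
\begin{Lemma}\label{lem:U}
For every query, $\|U-\EE_\sigma U\|_{L^d}\le C\sqrt{\mu\nu}$.
\end{Lemma}
\begin{proof}
For a function $f$ of $\sigma$, let
\[
\Gamma(f)(\sigma)=\sum_B\frac1{|B|}\sum_{i<j\text{ in }B}\big(f(\sigma)-f(\sigma\circ(i\,j))\big)^2.
\]
The spectral gap of random transpositions~\cite{DS}, together with tensorization of variance, gives $\operatorname{Var}f\le\frac12\EE\Gamma(f)$. If $f$ is centered and $\Gamma(f)\le\Delta^2$ everywhere, applying this to $|f|^{d/2}$ gives
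\[
\|f\|_{L^d}^d\le\|f\|_{L^{d/2}}^d+\tfrac14d^2\Delta^2\|f\|_{L^d}^{d-2}.
\]
Starting from $\|f\|_{L^2}\le\Delta$ and doubling, we obtain $\|f\|_{L^d}\le C\Delta$. This argument is from~\cite{AS}.

Now $U(\sigma)=\sum_wh(w)p(\sigma^{-1}w)$. The transposition $(i\,j)$ changes only the weights of $r$-grams containing $\sigma i$ or $\sigma j$, each by at most $C\bar p(w)/s$. These $r$-grams have total $\bar p$-weight at most $Cp_s$. By Cauchy--Schwarz, the squared change in $U$ is at most $C\mu(\nu_{\sigma i}+\nu_{\sigma j})$. Hence $\Gamma(U)\le C\mu\nu$.
\end{proof}

\subsection{Contexts}
A query may depend on the table $\xi$, so we need one event on which all queries are controlled. We obtain it by isolating the multilinear part of a moment, as in the low-degree method; see~\cite{BBHLS} for the general connection with statistical queries.

\begin{Lemma}\label{lem:V}
With probability at least $1-1/k$ over $\xi$, every query satisfies
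\[
\|V-\EE_\sigma V\|_{L^d}\le Ck^{1/d}\sqrt{\mu\nu\log^mk}.
\]
\end{Lemma}
\begin{proof}
Let $V_B$ be the part of the sum defining $V$ over $r$-grams meeting $B$. Reveal $\sigma$ one block at a time. Since $V-V_B$ does not depend on $\sigma|_B$, the martingale difference at $B$ has $L^d$ norm at most $2\|V_B\|_{L^d}$. Burkholder's square-function inequality~\cite{Burk} and Minkowski's inequality give
\[
\|V-\EE_\sigma V\|_{L^d}^2\le C\sum_B\|V_B\|_{L^d}^2.
\]
It thus suffices to prove the claimed bound for each $V_B$, with $\nu_B$ in place of $\nu$.

\textbf{A linear form in the table}: Fix $B$. For $w$ meeting $B$, let
\[
g(w)=h(w)\sqrt{\bar p(w)},\qquad\mathsf D_{ww}=p(w)/\sqrt{\bar p(w)},
\]
and set all other entries of the vector $g$ and the diagonal matrix $\mathsf D$ to zero. Let $\mathsf L=\mathsf D\Pi$, and let $\mathsf R_\sigma$ be the permutation matrix with $(\mathsf R_\sigma g)(w)=g(\sigma w)$. Then $\|g\|^2=\nu_B$ and
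\[
V_B=\langle\mathsf R_\sigma g,\mathsf L\xi\rangle=\sum_wv_w,\qquad v_w=(\mathsf L^T\mathsf R_\sigma g)_w\,\xi_w.
\]

We have $\Pi=(I-\mathbf1p^T)^{\otimes r}$. The matrix $\operatorname{diag}(\sqrt p)(I-\mathbf1p^T)$ has norm at most $\sqrt{p_1}+\|p\|\le2\sqrt{F_s}$. Restricted to rows in $B$, it has norm at most $\sqrt{p_s}+\sqrt{p(B)}\|p\|\le C\sqrt{p_s}$, by \eqref{eq:blocks}. Summing over the position that lies in $B$ gives $\|\mathsf L\|^2\le Cp_sF_s^m\le C\mu$. Hence $\|v\|^2\le C\mu\nu_B$.

\textbf{The multilinear part}: Every real vector $v$ satisfies
\begin{equation}\label{eq:newton}
\Big(\sum_wv_w\Big)^d\le2\sum_{w^1,\dots,w^d\text{ distinct}}v_{w^1}\cdots v_{w^d}+C\|v\|^d.
\end{equation}
Indeed, by inclusion--exclusion, the sum over distinct indices equals $(\sum v_w)^d$ plus boundedly many products of power sums. Each product has absolute value at most $C|\sum v_w|^{d-j}\|v\|^j$ for some $j\ge2$. As $d$ is even, Young's inequality gives \eqref{eq:newton}.

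Let $\Xi$ be the tensor with entries $\xi_{w^1}\cdots\xi_{w^d}$ on distinct indices, and zero elsewhere. Let $\mathsf M=\EE_\sigma\mathsf R_\sigma^{\otimes d}$, which is an orthogonal projection because $\sigma$ is uniform on a group. Averaging \eqref{eq:newton} over $\sigma$ gives
\begin{equation}\label{eq:moment}
\EE_\sigma V_B^d\le2\langle g^{\otimes d},\mathsf M\mathsf L^{\otimes d}\Xi\rangle+C(\mu\nu_B)^{d/2}
\le\nu_B^{d/2}\big(2\|\mathsf M\mathsf L^{\otimes d}\Xi\|+C\mu^{d/2}\big).
\end{equation}
The norm on the right does not depend on the query.

\textbf{Averaging over the table}: Products of $\xi$ over different index sets are orthogonal, so $\EE_\xi\Xi\Xi^T\preceq d!\,I$. Therefore
\[
\EE_\xi\|\mathsf M\mathsf L^{\otimes d}\Xi\|^2\le d!\,\tr\big(\mathsf M(\mathsf L\mathsf L^T)^{\otimes d}\big)=d!\,\EE_\sigma\big(\tr\mathsf R_\sigma\mathsf L\mathsf L^T\big)^d.
\]
Here $\mathsf L\mathsf L^T=\mathsf D\mathsf K^{\otimes r}\mathsf D$, with $\mathsf K_{xy}=\II\{x=y\}-p_x-p_y+\|p\|^2$. It follows that
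\[
|\tr\mathsf R_\sigma\mathsf L\mathsf L^T|\le CT_BT^m,\qquad T_B=\sum_{x\in B}p_x|\mathsf K_{x,\sigma x}|,\qquad T=\sum_{x\in[k]}p_x|\mathsf K_{x,\sigma x}|.
\]
Let $N_B$ be the number of fixed points of $\sigma$ in $B$. By \eqref{eq:blocks} and $\|p\|^2\le p_1\le F_s$,
\[
T_B\le Cp_s(1+N_B),\qquad T\le CF_s+\sum_{B'}N_{B'}\max_{i\in B'}p_i.
\]
The number of fixed points of a uniform permutation has each moment bounded independently of the permutation's size. Minkowski's inequality and \eqref{eq:blocks} give $\|T_B\|_{L^{rd}}\le Cp_s$ and $\|T\|_{L^{rd}}\le CF_s\log k$. By H\"older's inequality,
\[
\EE_\xi\|\mathsf M\mathsf L^{\otimes d}\Xi\|^2\le C(\mu\log^mk)^d.
\]

By Markov's inequality, $\|\mathsf M\mathsf L^{\otimes d}\Xi\|\le Ck(\mu\log^mk)^{d/2}$ except with probability $k^{-2}$. A union bound over the blocks, together with \eqref{eq:moment}, proves the lemma.
\end{proof}

\subsection{Excess log loss}
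It remains to check that the average language $\bar P$ carries no useful context.

\begin{Lemma}\label{lem:flat}
In probability, $\|\bar P-\bar p^{\otimes r}\|_1\to0$.
\end{Lemma}
\begin{proof}
For a typical table, $\bar P(w)=\bar p(w)(1+\bar\xi_w+O(\eta))$, where $\bar\xi_w$ is the average of $\xi$ over the orbit of $w$. If $w_1\ge\sqrt{sk}$, this orbit has at least $(k/s)^{(1-\alpha)/2}/C$ elements, so $\EE|\bar\xi_w|\to0$ uniformly. The other $r$-grams have total weight $o(1)$. Thus $\EE\sum_w\bar p(w)|\bar\xi_w|\to0$.
\end{proof}

\begin{Theorem}\label{thm:sq}
Let $0<\alpha<1-1/r$, and fix $A,\gamma>0$. With probability $1-o(1)$ over the random language, both statements below hold.
\begin{enumerate}
\item[(a)] An efficient algorithm recovers every key from $O(k^3)$ queries to any oracle of sample size $Ck^\kappa$.
\item[(b)] There is an oracle, valid for every sample size $n\le k^{\kappa-\gamma}$, against which every algorithm making at most $k^A$ queries has excess log loss at least $J-o(1)$, on average over the key $\sigma$ and its own randomness.
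\end{enumerate}
\end{Theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:key} and~\ref{lem:smooth}.

For (b), let the oracle return $\bar Ph$ whenever this is a valid answer at sample size $k^{\kappa-\gamma}$, and $P_\sigma h$ otherwise. Since $0\le h\le1$ and the language is bounded, $\nu\le CP_\sigma h$. The permitted error is therefore at least $k^{\gamma/2}\sqrt{\mu\nu}/C$. By Lemmas~\ref{lem:U} and~\ref{lem:V} and Markov's inequality, $\bar Ph$ is invalid with probability at most
\[
Ck\big(k^{-\gamma}\log^mk\big)^{d/2}
\]
over $\sigma$. For a sufficiently large fixed $d$, this is at most $k^{-A-1}$.

Fix the algorithm's random choices, and consider the run in which each query $h$ is answered by $\bar Ph$. Its queries and its output $q$ do not depend on $\sigma$. The actual run coincides with it on an event $\cE$ of probability at least $1-1/k$. Let $P'=\EE_\sigma[P_\sigma\mid\cE]$.

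Given $\cE$, the average log loss of $q$ is at least the conditional entropy of the last word given its context under $P'$. By the chain rule for divergence, this entropy is at least
\[
\sum_{c,x}P'(cx)\log\frac1{\bar p_x}-D(P'\|\bar p^{\otimes r}).
\]
The first term equals $\sum_xp_x\log(1/\bar p_x)\ge H(p)$, because $\bar p$ is constant on blocks. The second is $o(1)$. Indeed, $P'/\bar p^{\otimes r}$ is bounded, and $\|P'-\bar p^{\otimes r}\|_1\to0$ by Lemma~\ref{lem:flat} and $\|P'-\bar P\|_1\le2/k$.

By Lemma~\ref{lem:typ}, the entropy rate of every $P_\sigma$ is
\[
H(p)-\sum_wp(w)\phi(\zeta_w)=H(p)-J+o(1).
\]
The average excess loss is thus at least $J-o(1)$ on $\cE$, and it is nonnegative elsewhere. These bounds are uniform in the algorithm's random choices, so averaging over them completes the proof.
\end{proof}

\end{document}
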